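\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\diff}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spr}{spr}

\title{Sharp Horizon Bounds for Linear-Quadratic Mean Field Games on Hybrid Networks}
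\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far the short-horizon existence theorem for scalar linear-quadratic mean field games on hybrid networks can be extended. Such a network combines Laplace-Beltrami diffusion with directed long-range links. Let $a$ be the drift coefficient, let $(c,H)\neq(0,0)$ be the long-range gains in the dynamics and in the cost, let $k=b^2q_0/r>0$ be the normalized running weight, and set
\[
\Gamma=\max_{\zeta\in\C,\ |\zeta|\le1}\Re\Big(\tfrac{c\zeta}{2}+\sqrt{k(H\zeta-1)}\Big).
\]
When the terminal weight or $H$ is zero, the equilibrium is shown to exist uniquely on every horizon, manifold and kernel if and only if $a+\Gamma\le0$. When $a+\Gamma>0$, for any terminal weight and each large horizon, a metric on the torus, a smooth positive kernel and an initial state are constructed for which no equilibrium exists. For $a\ge0$ this occurs at arbitrarily small gains, although each layer of the network alone is then solvable on all horizons. When $H$ and the terminal weight are both zero, the largest horizon valid for all networks is computed exactly. It is asymptotic to $(2\pi^2/(k(2a+|c|)))^{1/3}$ as $2a+|c|\downarrow0$.
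\end{abstract}

\section{Introduction}

Equilibria in Mean Field Game (MFG) theory \cite{LL,HMC} are described by forward-backward systems, whose solvability depends on the time horizon. For linear-quadratic (LQ) models, the question is tied to non-symmetric Riccati equations, which may have a finite escape time \cite{BSYY,HZ}.

Graphon Mean Field Games \cite{CH} place the population on a dense network. In the LQ case, the spectral decomposition of the graphon reduces solvability to one Riccati equation per eigenvalue \cite{GCH,ACL}, and conditions valid on arbitrary horizons are obtained in this way \cite{XGHG}. For sparse networks, Zhang and Caines \cite{ZC} derive stability thresholds and a Turing-type instability for an infinite-horizon game coupled through one self-adjoint expander operator. Huang and Caines \cite{HC} solve the Laplexion game on the ring and the torus under a contraction condition. Each of these models has a single network operator.

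Zhang \cite{Z} introduced a hybrid model on a compact Riemannian manifold with two operators, a diffusion $\frac{\gamma}{2}\Delta_g$ and a directed Markov kernel $\bG$. They do not commute in general, so no modal reduction is available. The equilibrium is constructed in \cite[Theorem 1]{Z} by contraction on a short horizon depending on $\bG$, and the error bounds of \cite[Theorem 2]{Z} are likewise local in time. To our knowledge, it has not been determined when the restriction on the horizon is necessary for existence.

This paper answers that question uniformly over networks, in terms of the constant $\Gamma$ of the abstract. The standing assumptions are $k>0$ and $(c,H)\ne(0,0)$. If $a+\Gamma\le0$, and the terminal weight $q_T$ or the gain $H$ is zero, no restriction on the horizon is needed (Theorem \ref{thm:global}). This holds for every manifold and kernel, and for every realization of every finite network. It persists for small $q_T$ when $a+\Gamma<0$. If $a+\Gamma>0$, then for any $q_T\ge0$ and each large horizon there is a continuum network on the two-dimensional torus for which some initial state admits no equilibrium (Theorem \ref{thm:fail}). Since $\Gamma>0$, this covers all $a\ge0$, however small the gains are. For small gains, neither layer produces such a failure alone (Proposition \ref{prop:layers}).

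Furthermore, individual horizons are analyzed for $H=0$. If also $q_T=0$, an explicit $T^\sharp$ separates the horizons on which all networks are solvable from those on which some network is not (Theorem \ref{thm:horizon}). For $a>0$ it stays bounded as $c\to0$, although the game with $c=0$ is solvable on all horizons. On flat tori, the critical gain, uniform over diffusion coefficients and kernels, is expressed through a Green function (Theorem \ref{thm:flat}). This gives examples on the circle. The approximation rates of \cite{Z} are not revisited here.

Several ingredients are adapted from other settings. The conversion of a large resolvent into an eigenvalue by low-rank feedback comes from the theory of stability radii \cite{HP}. The parabolas in Section \ref{sec:fail} are those of convection-diffusion pseudospectra \cite{RT} and of $L^p$ spectra on hyperbolic manifolds \cite{DST}. The role of characteristic roots with equal real parts is familiar from the absolute spectrum \cite{SS}. The positive result applies a maximum principle for systems, in the spirit of \cite{W}, to entire time trajectories.

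Section \ref{sec:prelim} fixes notation, and Section \ref{sec:model} describes the game. Sections \ref{sec:global} and \ref{sec:fail} prove the two sides of the threshold. Section \ref{sec:exact} treats individual horizons. Examples and concluding remarks follow in Sections \ref{sec:examples} and \ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Let $(\M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $p$ and unit volume. Its volume measure is $\diff V_g$. The torus $\R^p/\mathbb{Z}^p$ is denoted by $\T^p$. Function spaces are complexified when needed. Square roots are chosen with nonnegative real part, so that
\begin{equation}\label{eq:sqrt}
(\Re\sqrt z)^2=\tfrac12(|z|+\Re z).
\end{equation}

The following standard facts are used. The heat semigroup is a strongly continuous contraction semigroup on $L^2(\M)$ and on $C(\M)$, and it is compact for positive times. It is analytic on $L^2(\M)$, and analyticity is preserved under bounded perturbations of the generator \cite{Pazy}. If a real function in the domain of the generator on $C(\M)$ attains its maximum at $\alpha$, then its Laplacian at $\alpha$ is nonpositive.

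The spectral radius of an operator $\Lambda$ is denoted by $\spr\Lambda$. A nonzero eigenvalue of a compact operator persists under perturbations of small norm \cite[Ch.~IV]{Kato}. Hence $\spr$ is lower semicontinuous on compact operators.

\section{Hybrid Graph Mean Field Games}\label{sec:model}

\subsection{Model Setup}

\begin{definition}
A \emph{continuum network} consists of a node space $E=\M$ and the operators
\begin{equation}
\bL\triangleq\tfrac{\gamma}{2}\Delta_g,\qquad (\bG f)(\alpha)\triangleq\int_\M K(\alpha,\beta)f(\beta)\,\diff V_g(\beta),
\end{equation}
where $\gamma>0$ and the kernel $K\ge0$ is continuous with $\int_\M K(\alpha,\beta)\diff V_g(\beta)=1$. A \emph{finite network} consists of a finite set $E$, a matrix $\bL$ with nonnegative off-diagonal entries and zero row sums, and a row-stochastic matrix $\bG$.
\end{definition}

Every realization of the random graph in \cite{Z} is a finite network. Each node $\alpha$ carries an infinite population with mean state $\mm_t(\alpha)$. With $z_t=(\bG\mm_t)(\alpha)$, an agent at $\alpha$ has the dynamics and cost
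\begin{gather*}
\diff x_t=\big(ax_t+bu_t+cz_t+(\bL\mm_t)(\alpha)\big)\diff t+\sigma\,\diff w_t,\\
J=\mathbb{E}\Big[\int_0^T\big(q_0(x_t-Hz_t-\eta)^2+ru_t^2\big)\diff t+q_T(x_T-Hz_T-\eta)^2\Big].
\end{gather*}
Let $\bQ\triangleq\mathbb{I}-H\bG$. Following \cite{Z}, an \emph{equilibrium} is a solution of
\begin{equation}\label{eq:FB}
\left\{
\begin{aligned}
\dot\mm_t&=(a+\bL+c\bG)\mm_t-\tfrac{b^2}{r}\Theta_t, &\mm_0&=\bar{\mathbf{x}}_0,\\
-\dot\Theta_t&=a\Theta_t+q_0\bQ\mm_t-q_0\eta\mathbf{1}, &\Theta_T&=q_T\bQ\mm_T-q_T\eta\mathbf{1}.
\end{aligned}\right.
\end{equation}
Solutions are understood in the mild sense in $C([0,T];L^2(E))^2$.

\begin{assumption}\label{as:main}
The coefficients are real, with $b\ne0$, $r>0$, $q_0>0$, $q_T\ge0$ and $(c,H)\ne(0,0)$.
\end{assumption}

This assumption is in force throughout, except in Proposition \ref{prop:layers}(i). Define
\begin{equation}\label{eq:Gamma}
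k\triangleq\frac{b^2q_0}{r},\qquad k_T\triangleq\frac{b^2q_T}{r},\qquad
\Gamma\triangleq\max_{|\zeta|\le1}\Re\Big(\frac{c\zeta}{2}+\sqrt{k(H\zeta-1)}\Big).
\end{equation}
Then $\Gamma>0$, and $\Gamma=|c|/2$ when $H=0$. In the variable $\psi=\frac{b^2}{r}\Theta$, the homogeneous equations are
\begin{equation}\label{eq:hom}
\dot\mm_t=(a+\bL+c\bG)\mm_t-\psi_t,\qquad-\dot\psi_t=a\psi_t+k\bQ\mm_t,\qquad\mm_0=0 .
\end{equation}
The adjoint equation contains no diffusion. Therefore \eqref{eq:hom} can be solved forward from any $\psi_0$, and
\begin{equation}
\bS_T\psi_0\triangleq\psi_T-k_T\bQ\mm_T
\end{equation}
defines a bounded operator on $L^2(E)$ and on $C(E)$.

\begin{definition}
The horizon $T$ is \emph{regular} for a network if $\bS_T$ is injective on $L^2(E)$. Otherwise it is \emph{singular}.
\end{definition}

\begin{lemma}\label{lem:fredholm}
(i) If $\bS_T$ is injective on $C(E)$, then $T$ is regular.

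(ii) If $T$ is regular, then \eqref{eq:FB} has a unique solution for all $\bar{\mathbf{x}}_0\in L^2(E)$ and $\eta\in\R$. The solution is classical if $\bar{\mathbf{x}}_0$ is in the domain of $\bL$.

(iii) If $T$ is singular, then for every $\eta$ there is a smooth $\bar{\mathbf{x}}_0$ for which \eqref{eq:FB} has no solution.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:fredholm}.
\end{proof}

\subsection{Scalar Dynamics}

Replace $(\bL,\bG)$ in \eqref{eq:hom} by complex numbers $(\lambda,\zeta)$, and set
\begin{equation}
A\triangleq2a+\lambda+c\zeta,\qquad W\triangleq k(H\zeta-1),\qquad\nu^2\triangleq A^2/4-W .
\end{equation}
The solution with $\psi_0=1$ has $m_t=-e^{(A/2-a)t}\sinh(\nu t)/\nu$. The operator $\bS_T$ becomes the number $e^{(A/2-a)T}D_T(\lambda,\zeta)$, where
\begin{equation}\label{eq:D}
D_T(\lambda,\zeta)\triangleq\cosh(\nu T)+\Big(k_T(1-H\zeta)-\frac A2\Big)\frac{\sinh(\nu T)}{\nu}
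\end{equation}
is an entire function. Let $Z_T\triangleq\{\mu\in\C:D_T(\mu,0)=0\}$.

\begin{lemma}\label{lem:scalar}
(i) Every $\mu\in Z_T$ is non-real and satisfies $\Re\mu>-2a$.

(ii) Fix $\zeta\in\C$ with $H\zeta\ne1$. For all large $T$, the function $D_T(\cdot,\zeta)$ has a zero $\lambda_T$ such that $\lambda_T\to\lambda_*\triangleq-2a-c\zeta-2\sqrt W$ as $T\to\infty$.
\end{lemma}

\begin{proof}
(i) Here $\nu^2=A^2/4+k$. If $A$ is real, then $\nu>|A|/2$ and $D_T>0$. For $\mu\in Z_T$, the function $u(t)=\sinh(\nu t)/\nu$ satisfies $u''=\nu^2u$, $u(0)=0$ and $u'(T)=(A/2-k_T)u(T)$. In particular $u(T)\ne0$. Multiplying by $\bar u$ and integrating gives
\[
\frac{A^2}{4}\int_0^T|u|^2\diff t-\frac A2|u(T)|^2+\Big(\int_0^T(|u'|^2+k|u|^2)\diff t+k_T|u(T)|^2\Big)=0 .
\]
Both roots of a real quadratic with coefficient signs $(+,-,+)$ have positive real part. Hence $\Re A>0$.

(ii) At $\lambda_*$ one has $\nu^2=0$ and $\partial_\lambda\nu^2=-\sqrt W\ne0$. Thus the equation $\nu^2=-\theta^2/T^2$ has a solution $\lambda=\lambda_*+\mathcal{O}(T^{-2})$ which is holomorphic in $\theta$ on any fixed disc, for large $T$. With $P\triangleq k_T(1-H\zeta)+\sqrt W$,
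\[
D_T(\lambda,\zeta)=\cos\theta+T\big(P+\mathcal{O}(T^{-2})\big)\frac{\sin\theta}{\theta}.
\]
If $P\ne0$, then $D_T/T\to P\sin\theta/\theta$. If $P=0$, then $D_T\to\cos\theta$. Hurwitz's theorem provides a zero near $\theta=\pi$ or $\theta=\pi/2$, respectively.
\end{proof}

\begin{proposition}\label{prop:layers}
(i) If $c=H=0$, every horizon is regular for every continuum network.

(ii) If $\bL$ is replaced by $0$ and $c^2\le4k(1-|H|)$, every horizon is regular for every kernel.
\end{proposition}

\begin{proof}
In case (i), $\bS_T$ is diagonal in an eigenbasis of $\bL$, and its entries are nonzero by Lemma \ref{lem:scalar}(i). In case (ii), $\bS_T$ is an entire function of the contraction $\bG$ on $C(E)$. By the spectral mapping theorem it suffices to show that $D_T(0,\zeta)\ne0$ for $|\zeta|\le1$. The scalar solution satisfies
\[
\frac{\diff}{\diff t}\Re(m\bar\psi)=\Re(c\zeta m\bar\psi)-|\psi|^2-k\Re(1-H\zeta)|m|^2\le0,
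\]
with strict inequality at $t=0$. Hence $\Re(m_T\bar\psi_T)<0$. A zero of $D_T$ would give $\Re(m_T\bar\psi_T)=k_T\Re(1-H\zeta)|m_T|^2\ge0$.
\end{proof}

\section{Solvability on Arbitrary Horizons}\label{sec:global}

For $H=0$, the problem depends only on the operator $\bL+c\bG$.

\begin{lemma}\label{lem:eigen}
Let $H=0$ and let $T$ be singular. Then $\bL+c\bG$ has an eigenvalue $\mu\in Z_T$ on $C(E)$, and $\Re\mu\le|c|$.
\end{lemma}

\begin{proof}
The kernel of $\bS_T$ in $C(E)$ is nontrivial by Lemma \ref{lem:fredholm}(i), and it is finite-dimensional by Appendix \ref{app:fredholm}. It is invariant under $e^{t(\bL+c\bG)}$, which commutes with $\bS_T$. It therefore contains an eigenfunction of $\bL+c\bG$, with some eigenvalue $\mu$. On this eigenfunction \eqref{eq:hom} is the scalar system, so $\mu\in Z_T$. Finally $\|e^{t(\bL+c\bG)}\|\le e^{|c|t}$ on $C(E)$.
\end{proof}

For $H\neq0$, the argument requires one exponential time weight that is admissible at all temporal frequencies.

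\begin{lemma}\label{lem:weight}
Let $H\ne0$. There exists $y\in(0,2\Gamma)$ such that
\begin{equation}\label{eq:weight}
2\Gamma-y+ky\xi\ \ge\ \sqrt{c^2+(2ckHy+k^2H^2)\xi}\qquad\text{for all }\xi\in[0,y^{-2}].
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:weight}.
\end{proof}

\begin{theorem}\label{thm:global}
Let Assumption \ref{as:main} hold and let $a+\Gamma\le0$. Suppose that one of the following holds:
\begin{enumerate}
\item $H=0$;
\item $q_T=0$;
\item $a+\Gamma<0$ and $q_T<\bar q$, where $\bar q>0$ is a constant depending only on $(a,b,c,r,q_0,H)$.
\end{enumerate}
Then every $T>0$ is regular for every continuum network and every finite network.
\end{theorem}

\begin{proof}
If $H=0$, a singular horizon would give $-2a<\Re\mu\le|c|=2\Gamma$ by Lemmas \ref{lem:scalar}(i) and \ref{lem:eigen}, which is impossible. Let $H\ne0$, put $\varepsilon\triangleq-2(a+\Gamma)\ge0$, and take $y$ from Lemma \ref{lem:weight}.

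Suppose that $T$ is singular. Then $\bS_T\psi_0=0$ for some real nonzero $\psi_0\in C(E)$. Since $\mm_0=0$ is in the domain of $\bL$, the solution of \eqref{eq:hom} is classical in $C(E)$. The functions $x_t\triangleq e^{(a+y)t}\mm_t$ and $\chi_t\triangleq e^{(a+y)t}\psi_t$ satisfy $x_0=0$, $\chi_T=k_T\bQ x_T$ and
\begin{equation}\label{eq:weighted}
\dot x=(2a+y+\bL+c\bG)x-\chi,\qquad\chi=kB\bQ x+e^{-y(T-t)}\chi_T,
\end{equation}
where $(Bf)(t)\triangleq\int_t^Te^{-y(s-t)}f(s)\diff s$. Eliminating $\chi$ gives
\begin{equation}\label{eq:closed}
\dot x+(2\Gamma+\varepsilon-y)x+kBx-\bL x=(c+kHB)\bG x-e^{-y(T-t)}\chi_T .
\end{equation}

Regard $x(\alpha)$ as an element of $L^2(0,T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Since $\psi_0\ne0$, the function $x$ is not identically zero. Normalize it so that $\max_\alpha\|x(\alpha)\|=1$. Let $\alpha_0$ be any maximum point, and set
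\[
f\triangleq x(\alpha_0),\qquad\tilde f\triangleq(\bG x)(\alpha_0),\qquad F\triangleq B^*f,\qquad\xi\triangleq\langle f,F\rangle/y .
\]
Then $\|\tilde f\|\le1$. The function $\alpha\mapsto\langle x(\alpha),f\rangle$ is in the domain of $\bL$ and is maximal at $\alpha_0$, so $\langle(\bL x)(\alpha_0),f\rangle\le0$.

From $\dot F=f-yF$ and $F(0)=0$ one obtains $\|F\|^2=\xi-F(T)^2/(2y)$. Thus $0\le y\xi\le\|F\|\le\sqrt\xi$, which gives $\xi\in[0,y^{-2}]$. By \eqref{eq:weight},
\begin{equation}\label{eq:Cf}
\begin{aligned}
\|cf+kHF\|^2&=c^2+(2ckHy+k^2H^2)\xi-\frac{k^2H^2}{2y}F(T)^2\\
&\le(2\Gamma-y+ky\xi)^2-\frac{k^2H^2}{2y}F(T)^2 .
\end{aligned}
\end{equation}
Evaluate \eqref{eq:closed} at $\alpha_0$ and take the inner product with $f$. Since $\langle\dot f,f\rangle=f(T)^2/2\ge0$,
\begin{equation}\label{eq:energy}
\varepsilon+(2\Gamma-y+ky\xi)\le\langle\tilde f,cf+kHF\rangle+\frac{\|\chi_T\|_\infty}{\sqrt{2y}} .
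\end{equation}

We first exclude $\chi_T=0$, which settles the case $q_T=0$. If $\chi_T=0$, then \eqref{eq:Cf} and \eqref{eq:energy} force
\[
F(T)=0,\qquad\langle\tilde f,cf+kHF\rangle=\|cf+kHF\|>0 .
\]
Hence $\tilde f$ is the unit vector in the direction of $(c+kHB^*)f$. It is also an average of the vectors $x(\beta)$ in the unit ball, so $\tilde f=x(\beta)$ for some $\beta$. This $\beta$ is again a maximum point. By induction, $(B^*(c+kHB^*)^jf)(T)=0$ for all $j\ge0$. Since $kH\ne0$, it follows that
\[
0=\big((B^*)^{j+1}f\big)(T)=\frac1{j!}\int_0^T(T-t)^je^{-y(T-t)}f(t)\,\diff t\qquad\text{for all }j\ge0 .
\]
Then $f=0$, contradicting $\|f\|=1$.

It remains to treat the third case, in which $\varepsilon>0$. Put $h_0\triangleq1+|H|$. By \eqref{eq:Cf} and \eqref{eq:energy}, $\|\chi_T\|_\infty\ge\varepsilon\sqrt{2y}$. The second equation in \eqref{eq:weighted} then gives
\[
\|\chi_t\|_\infty\le\frac{kh_0}{\sqrt{2y}}+\|\chi_T\|_\infty\le\Big(1+\frac{kh_0}{2y\varepsilon}\Big)\|\chi_T\|_\infty .
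\]
Taking $\xi=0$ in \eqref{eq:weight} shows that $2a+y+|c|\le-\varepsilon$. The first equation in \eqref{eq:weighted} therefore yields $\|x_T\|_\infty\le\varepsilon^{-1}\sup_t\|\chi_t\|_\infty$. Consequently,
\[
0<\|\chi_T\|_\infty\le k_Th_0\|x_T\|_\infty\le\frac{k_Th_0}{\varepsilon}\Big(1+\frac{kh_0}{2y\varepsilon}\Big)\|\chi_T\|_\infty .
\]
This is impossible when $k_T<\varepsilon h_0^{-1}(1+kh_0/(2y\varepsilon))^{-1}$, which defines $\bar q$.
\end{proof}

\begin{remark}\label{rem:qT}
Some restriction on $q_T$ is needed in general. Let $H>1$ and fix a small $T_1>0$. The real number $D_T(0,1)$ equals $1$ at $T=0$, and it is negative at $T=T_1$ when $q_T$ is large. At an intermediate horizon, the constants belong to the kernel of $\bS_T$ on every network.
\end{remark}

\section{Nonexistence of Equilibria}\label{sec:fail}

This section shows that every zero of $D_T$ with $\Re\lambda<0$ and $|\zeta|<1$ leads to a singular network, even though $\bL$ has real spectrum. The idea is that diffusion acts as transport in a region of exponential volume growth. The local layer then serves as a delay line, and the long-range links close a feedback loop around it.

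\subsection{Construction of the Global Kernel}

Fix $T$ and let $X\triangleq C([0,T];\C)$. For $\lambda\notin Z_T$ and $h\in X$, let $R(\lambda)h\triangleq m$, where $(m,\psi)$ is the unique solution of
\begin{equation}\label{eq:R}
\left\{
\begin{aligned}
\dot m&=(a+\lambda)m+ch-\psi,&m(0)&=0,\\
-\dot\psi&=a\psi+k(m-Hh),&\psi(T)&=k_T\big(m(T)-Hh(T)\big).
\end{aligned}\right.
\end{equation}
By variation of constants, $R$ is holomorphic on $\C\setminus Z_T$. Each $R(\lambda)$ maps $X$ boundedly into $C^1([0,T])$, so it is compact on $X$. Taking $h=\zeta m$ shows that
\begin{equation}\label{eq:zero}
\lambda\notin Z_T,\quad D_T(\lambda,\zeta)=0,\quad|\zeta|<1\qquad\Longrightarrow\qquad\spr R(\lambda)\ge|\zeta|^{-1}>1 .
\end{equation}
For $\Re\lambda<-a$, any solution of \eqref{eq:R} satisfies
\[
\|\psi\|_X\le C(\|m\|_X+\|h\|_X),\qquad\|m\|_X\le\frac{|c|\|h\|_X+\|\psi\|_X}{|a+\Re\lambda|},
\]
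with $C$ independent of $\lambda$. Hence there is $C_0>0$ such that
\begin{equation}\label{eq:decay}
\lambda\notin Z_T\quad\text{and}\quad\|R(\lambda)\|\le C_0/|\Re\lambda|\qquad\text{whenever }\Re\lambda\le-C_0 .
\end{equation}
Together with Lemma \ref{lem:scalar}(i), this shows that $R$ is continuous on $(-\infty,0]$ and vanishes at $-\infty$.

\begin{lemma}\label{lem:feedback}
Let $n\ge3$, let $\omega=e^{2\pi i/n}$, and let $\iota$ be an isometry of $\M$. Let $\rho$ be a smooth probability density on $\M$, and let $\varphi$ be smooth with $|\varphi|\le1$ and $\varphi\circ\iota=\omega\varphi$. For a real orthonormal eigenbasis $\bL e_j=\lambda_je_j$, define
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq\sum_j\Big(\int_\M\varphi e_j\,\diff V_g\Big)\Big(\int_\M\rho e_j\,\diff V_g\Big)R(\lambda_j).
\end{equation}
If $\spr\Lambda>1/\cos(\pi/n)$, there is a smooth positive kernel for which $T$ is singular.
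\end{lemma}

\begin{proof}
The series converges in norm, so $\Lambda$ is compact. Hence $\zeta\Lambda h=h$ for some $h\ne0$ and some $|\zeta|<\cos(\pi/n)$. Define
\[
\mm_t\triangleq\zeta\sum_j\Big(\int_\M\varphi e_j\,\diff V_g\Big)\big(R(\lambda_j)h\big)(t)\,e_j ,
\]
and define $\psi_t$ in the same way from the adjoint components in \eqref{eq:R}. Both series converge in $C([0,T];L^2(\M))$. The pair satisfies \eqref{eq:hom} and $\psi_T=k_T\bQ\mm_T$, provided that
\begin{equation}\label{eq:consistent}
\bG\mm_t=\zeta h(t)\varphi .
\end{equation}
Since $\iota$ commutes with $\bL$, one has $\mm_t\circ\iota=\omega\mm_t$. With $\rho_l\triangleq\rho\circ\iota^{-l}$, it follows that
\begin{equation}\label{eq:moments}
\int_\M\mm_t\,\diff V_g=0,\qquad\int_\M\rho_l\mm_t\,\diff V_g=\omega^l\zeta(\Lambda h)(t)=\omega^lh(t).
\end{equation}

The disc $|z|<\cos(\pi/n)$ lies in the interior of the polygon with vertices $\omega^l$. Each of its points is a convex combination of $0,1,\omega,\dots,\omega^{n-1}$ with positive weights, and such weights extend affinely to a neighborhood of the point. A partition of unity gives smooth positive functions $\pi_*,\pi_0,\dots,\pi_{n-1}$ on the disc, with sum one, such that $\sum_l\pi_l(z)\omega^l=z$. Set
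\[
K(\alpha,\beta)\triangleq\pi_*(\zeta\varphi(\alpha))+\sum_{l=0}^{n-1}\pi_l(\zeta\varphi(\alpha))\rho_l(\beta).
\]
This kernel is smooth and positive, and it integrates to one in $\beta$. By \eqref{eq:moments}, it satisfies \eqref{eq:consistent}, and $\mm\ne0$. Thus $\psi_0$ is a nonzero element of the kernel of $\bS_T$.
\end{proof}

\subsection{Construction of the Local Geometry}

Two model spaces are used. The \emph{flat model} is $\R^p$ with weight $w=1$. The \emph{exponential model} is $\R$ with weight $w(x)=e^{2vx}$, where $v>0$. In both, $\bL_\infty\triangleq w^{-1}\operatorname{div}(w\nabla)$ is nonpositive and essentially self-adjoint on $C_c^\infty\subset L^2(w\,\diff x)$. Let $\mathbf{P}$ be its spectral resolution.

A \emph{test pair} consists of $\rho,\varphi\in C_c^\infty$ with $\rho\ge0$, $\int\rho\,\diff x=1$ and $|\varphi|\le1$. It defines the compact operator
\begin{equation}
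\Lambda_\infty\triangleq\int_{(-\infty,0]}R(\lambda)\,\big\langle\mathbf{P}(\diff\lambda)\varphi,\rho/w\big\rangle_{L^2(w\,\diff x)} .
\end{equation}

\begin{lemma}\label{lem:transplant}
Suppose that $\spr\Lambda_\infty>1$ for some test pair.

(i) In the exponential model, for all $p\ge2$ and $\gamma>0$, there are a smooth unit-volume metric on $\T^p$ and a smooth positive kernel for which $T$ is singular.

(ii) In the flat model, for every sufficiently small $\gamma>0$, there is a smooth positive kernel on the flat torus $\T^p$ for which $T$ is singular.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:transplant}.
\end{proof}

\begin{theorem}\label{thm:fail}
Let Assumption \ref{as:main} hold, and let $p\ge2$ and $\gamma>0$. Suppose that $D_T(\lambda_0,\zeta_0)=0$ for some $\Re\lambda_0<0$ and $|\zeta_0|<1$. Then there are a smooth unit-volume metric on $\T^p$ and a smooth positive kernel for which $T$ is singular. If $a+\Gamma>0$, such a zero exists for every sufficiently large $T$.
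\end{theorem}

\begin{proof}
For $v>0$, define the parabolic region
\[
\Pi_v\triangleq\big\{\lambda:\Re\lambda\le-(\Im\lambda)^2/(4v^2)\big\}.
\]
Its boundary is traced by the symbol $\Sigma(\xi)\triangleq-\xi^2+2iv\xi$ of $\bL_\infty=\partial_x^2+2v\partial_x$, for $\xi\in\R$. The regions increase with $v$. A non-real $\lambda$ with $\Re\lambda<0$ lies on $\partial\Pi_v$ for exactly one value, namely $v(\lambda)\triangleq|\Im\lambda|/(2\sqrt{-\Re\lambda})$.

We first find $v>0$ and $\lambda_1\in\partial\Pi_v$ such that
\begin{equation}\label{eq:choice}
\Pi_v\cap Z_T=\emptyset,\qquad\spr R(\lambda_1)>1 .
\end{equation}
Suppose that $Z_T$ does not meet the open left half-plane. Then $\spr R(\lambda_0)>1$ by \eqref{eq:zero}. Any non-real $\lambda_1$ sufficiently close to $\lambda_0$ satisfies \eqref{eq:choice} with $v=v(\lambda_1)$, because $0\notin Z_T$.

Suppose instead that $Z_T$ meets the open left half-plane. By \eqref{eq:decay}, each $\Pi_v$ contains finitely many points of $Z_T$, and these points are non-real. Hence $v(\cdot)$ attains a positive minimum over $Z_T\cap\{\Re\lambda<0\}$ at some $\mu$. The entire function $D_T(\mu,\cdot)$ vanishes at $0$. It is not identically zero: by Assumption \ref{as:main}, $\nu^2$ is a nonconstant polynomial in $\zeta$, and $D_T=-1$ where $\nu^2=-\pi^2/T^2$. By Hurwitz's theorem, $D_T(\lambda,\cdot)$ has a zero in the open unit disc for all $\lambda$ near $\mu$. Take $\lambda_1$ slightly to the left of $\mu$. Then $v=v(\lambda_1)<v(\mu)$, and \eqref{eq:choice} follows from \eqref{eq:zero}.

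Next, consider the exponential model with this $v$. Multiplication by $e^{vx}$ is a unitary equivalence between $\bL_\infty$ and $\partial_x^2-v^2$ on $L^2(\R)$. With $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}\diff x$, the Fourier transform gives
\begin{equation}\label{eq:fourier}
\Lambda_\infty=\frac1{2\pi}\int_{\R+iv}R(\Sigma(\xi))\,\hat\varphi(\xi)\,\hat\rho(-\xi)\,\diff\xi .
\end{equation}
For $0\le\Im\xi\le v$ one has $\Re\Sigma(\xi)\le-(\Re\xi)^2$ and $|\Im\Sigma(\xi)|\le2v|\Re\xi|$, so $\Sigma(\xi)\in\Pi_v$. By \eqref{eq:choice} and \eqref{eq:decay}, $R\circ\Sigma$ is holomorphic and bounded on this strip. The entire functions $\hat\varphi$ and $\hat\rho$ decay rapidly on horizontal strips. The contour in \eqref{eq:fourier} may therefore be moved to $\R$.

Write $\lambda_1=\Sigma(\xi_1)$ with $\xi_1\in\R$. Fix a test pair $(\rho_1,\varphi_1)$ with $\varphi_1(0)=1$, and take
\[
\varphi(x)=e^{i\xi_1x}\varphi_1(\epsilon x),\qquad\rho(x)=\epsilon^{-1}\rho_1(x/\epsilon).
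\]
By dominated convergence, as $\epsilon\to0$,
\[
\Lambda_\infty=\frac1{2\pi}\int_\R R\big(\Sigma(\xi_1+\epsilon u)\big)\,\hat\varphi_1(u)\,\hat\rho_1\big(-\epsilon(\xi_1+\epsilon u)\big)\,\diff u\ \longrightarrow\ R(\lambda_1)
\]
in operator norm. Thus $\spr\Lambda_\infty>1$ for small $\epsilon$, and Lemma \ref{lem:transplant}(i) applies.

Finally, let $a+\Gamma>0$. By continuity, there is $\zeta_0$ with $|\zeta_0|<1$, $H\zeta_0\ne1$ and
\[
a+\Re\big(c\zeta_0/2+\sqrt{k(H\zeta_0-1)}\big)>0 .
\]
The limit $\lambda_*$ in Lemma \ref{lem:scalar}(ii) then has negative real part, which proves the last assertion.
\end{proof}

Theorems \ref{thm:global} and \ref{thm:fail} combine with Lemma \ref{lem:fredholm} as follows.

\begin{corollary}\label{cor:iff}
Let Assumption \ref{as:main} hold, with $q_T=0$ or $H=0$. System \eqref{eq:FB} has a solution for every horizon, every continuum network and every smooth initial state if and only if $a+\Gamma\le0$. In that case the solution is unique.
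\end{corollary}

\begin{remark}
The metric and the kernel in Theorem \ref{thm:fail} depend on $T$ and on the coefficients, and no uniform bound on $K$ is asserted. The theorem concerns the continuum system. It is not claimed that these curved tori carry graph sequences satisfying \cite[Assumption 1]{Z}. The flat tori of Theorem \ref{thm:flat} do, namely the cubic lattices.
\end{remark}

\section{Exact Horizon Analysis}\label{sec:exact}

In this section $H=0$, so that $c\ne0$ and $D_T(\lambda,\zeta)=D_T(\lambda+c\zeta,0)$.

\subsection{General Networks}

For $s>0$, let $\theta(s)$ be the unique solution in $(\pi/2,\pi)$ of $\theta\tan\theta=-s\tanh s$. Define
\begin{equation}
\tau(s)\triangleq\Big(\frac{\theta(s)^2}{\sinh^2s}+\frac{s^2}{\cosh^2s}\Big)^{1/2}.
\end{equation}
The function $\theta(s)$ is decreasing. Since $\theta^2>2\ge s(1-s\tanh s)$,
\[
\tfrac12(\tau^2)'\le-\frac{\theta^2\cosh s}{\sinh^3s}+\frac{s(1-s\tanh s)}{\cosh^2s}<0 .
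\]
Hence $\tau$ decreases strictly from $\infty$ to $0$.

\begin{theorem}\label{thm:horizon}
Let Assumption \ref{as:main} hold, with $H=q_T=0$ and $\kappa\triangleq2a+|c|>0$. Let $s_*>0$ be the unique solution of $2\sqrt k\,s\tanh s=\kappa\,\tau(s)$, and set $T^\sharp\triangleq\tau(s_*)/\sqrt k$.
\begin{enumerate}
\item \textbf{Subcritical Regime.} Every $T<T^\sharp$ is regular for every continuum or finite network.
\item \textbf{Supercritical Regime.} For all $p\ge2$ and $\gamma>0$, every $T>T^\sharp$ is singular for some smooth metric and smooth positive kernel on $\T^p$.
\end{enumerate}
For fixed $k$, one has $T^\sharp\sim\big(2\pi^2/(k\kappa)\big)^{1/3}$ as $\kappa\downarrow0$.
\end{theorem}

\begin{proof}
Let $\mu\in Z_T$ and $A=2a+\mu$. Since $\Re A>0$, one has $\nu\ne0$. Squaring the equation $\cosh\nu T=A\sinh(\nu T)/(2\nu)$ and using $A^2/4=\nu^2-k$ gives
\begin{equation}\label{eq:nuA}
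\sqrt k\sinh\nu T=\pm i\nu,\qquad A=\mp2i\sqrt k\cosh\nu T .
\end{equation}
Conversely, any solution of \eqref{eq:nuA} with $\nu\ne0$ satisfies $A^2/4=\nu^2-k$ and yields a point of $Z_T$. With $\nu T=s+i\theta$, the first equation reads
\begin{equation}\label{eq:stheta}
\sqrt k\,T\sinh s\cos\theta=\mp\theta,\qquad\sqrt k\,T\cosh s\sin\theta=\pm s .
\end{equation}
The second equation then gives $\Re A=2s\tanh s/T$.

By \eqref{eq:stheta}, neither $s$ nor $\theta$ vanishes. Using $\nu\mapsto-\nu$ and complex conjugation, assume that both are positive. Then \eqref{eq:stheta} holds with one of the two signs if and only if
\[
\theta\tan\theta=-s\tanh s,\qquad kT^2=\frac{\theta^2}{\sinh^2s}+\frac{s^2}{\cosh^2s}.
\]
The smallest positive solution of the first equation is $\theta(s)$. Therefore $\sqrt k\,T\ge\tau(s)$, that is, $s\ge s_T\triangleq\tau^{-1}(\sqrt k\,T)$. The pair $(s_T,\theta(s_T))$ solves both equations. Hence
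\begin{equation}
2a+\min_{\mu\in Z_T}\Re\mu=\frac{2\sqrt k\,s_T\tanh s_T}{\tau(s_T)} .
\end{equation}
The right-hand side decreases strictly from $\infty$ to $0$ as $T$ increases, and it equals $\kappa$ at $T^\sharp$.

For $T<T^\sharp$, every $\mu\in Z_T$ has $\Re\mu>|c|$, and Lemma \ref{lem:eigen} shows that $T$ is regular. For $T>T^\sharp$, some $\mu\in Z_T$ has $\Re\mu<|c|$. It can be written as $\lambda_0+c\zeta_0$ with $\Re\lambda_0<0$ and $|\zeta_0|<1$, so Theorem \ref{thm:fail} applies. As $\kappa\downarrow0$, one has $s_*\to0$, $\tau(s_*)\sim\pi/s_*$ and $\kappa\sim2\sqrt k\,s_*^3/\pi$. This gives the asymptotic formula.
\end{proof}

\subsection{Flat Tori}

For $\mu\notin(-\infty,0]$, let $\Phi_\mu\in L^1(\R^p)$ be the convolution kernel of $(\mu-\Delta)^{-1}$, and set $\mathcal{R}_p(\mu)\triangleq\|\Phi_\mu\|_{L^1}$. For $p=1$ and $p=3$, the kernels are $e^{-\sqrt\mu|x|}/(2\sqrt\mu)$ and $e^{-\sqrt\mu|x|}/(4\pi|x|)$. Thus
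\begin{equation}\label{eq:green}
\mathcal{R}_1(\mu)=\frac1{|\mu|^{1/2}\Re\sqrt\mu},\qquad\mathcal{R}_3(\mu)=\frac1{(\Re\sqrt\mu)^2}.
\end{equation}

\begin{theorem}\label{thm:flat}
Let Assumption \ref{as:main} hold with $H=0$, and let $\M$ be the flat torus $\T^p$, $p\ge1$.
\begin{enumerate}
\item If $|c|\mathcal{R}_p(\mu)<1$ for all $\mu\in Z_T$, then $T$ is regular for every $\gamma>0$ and every kernel.
\item If $|c|\mathcal{R}_p(\mu)>1$ for some $\mu\in Z_T$, then for every sufficiently small $\gamma>0$ there is a smooth positive kernel for which $T$ is singular.
\end{enumerate}
\end{theorem}

\begin{proof}
If $T$ is singular, Lemma \ref{lem:eigen} gives $u=c(\mu-\bL)^{-1}\bG u$ with $u\ne0$ and $\mu\in Z_T$. On periodic functions, $(\mu-\bL)^{-1}$ is convolution with a dilate of $\Phi_\mu$ of the same $L^1$ norm. Taking supremum norms gives $|c|\mathcal{R}_p(\mu)\ge1$, which proves the first part.

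For the second part, let $h\ne0$ be the state component of the scalar solution at $(\mu,0)$. Substitution in \eqref{eq:R} shows that $R(\lambda)h=ch/(\mu-\lambda)$ for $\lambda\le0$. In the flat model, $h$ is therefore an eigenvector of $\Lambda_\infty$ with eigenvalue $c\int\rho\,(\Phi_\mu*\varphi)\,\diff x$. By duality, $\varphi$ can be chosen so that $|c\,(\Phi_\mu*\varphi)(0)|>1$. If $\rho$ is concentrated near $0$, the eigenvalue has modulus greater than one, and Lemma \ref{lem:transplant}(ii) applies.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Coupling through the cost.} Let $c=0$. Identity \eqref{eq:sqrt} gives $4(\Re\sqrt{z-1})^2=|z|^2-(|z-1|-1)^2$. Maximizing over $|z|\le|H|$ yields
\[
\Gamma=\tfrac12\sqrt k\,|H|\quad\text{for }|H|\le2,\qquad\Gamma=\sqrt{k(|H|-1)}\quad\text{for }|H|\ge2 .
\]
For $0<|H|\le1$, the game without diffusion is solvable for all $a$, $T$ and $K$, by Proposition \ref{prop:layers}. With diffusion and $q_T=0$, this remains true on all manifolds exactly when $a\le-\sqrt k\,|H|/2$.

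\paragraph{Vanishing gain.} Let $H=q_T=0$, $k=1$ and $a=0.3$. One has $\theta(1)\approx2.883$, $\tau(1)\approx2.538$ and $2\tanh(1)/\tau(1)\approx0.600$. By Theorem \ref{thm:horizon}, $T^\sharp$ increases to approximately $2.54$ as $|c|\downarrow0$. At $c=0$, every horizon is regular for every continuum network.

\paragraph{The circle and the flat three-torus.} Let $H=0$ and $q_T\ge0$. By Lemma \ref{lem:scalar}(ii), $Z_T$ contains points tending to $-2a\pm2i\sqrt k$ as $T\to\infty$. By \eqref{eq:green}, the second part of Theorem \ref{thm:flat} applies to all large $T$ on the circle if $a=0$ and $|c|>\sqrt{2k}$. It applies on $\T^3$ if $|c|>\sqrt{a^2+k}-a$. Each layer alone is solvable on all horizons for $|c|\le2\sqrt k$. Thus for $a=0$ and $\sqrt{2k}<|c|\le2\sqrt k$, the interaction of the two layers destroys the equilibrium even in the limit of the ring network.

\section{Conclusion}\label{sec:conclusion}

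Under Assumption \ref{as:main}, with $q_T=0$ or $H=0$, the short-horizon hypothesis of \cite[Theorem 1]{Z} can be removed for all networks precisely when $a+\Gamma\le0$. Above this threshold, equilibria fail to exist on suitable networks for every terminal weight. For $H=q_T=0$, the optimal network-independent horizon is $T^\sharp$.

Two questions remain open for $H\ne0$: the exact threshold for a general terminal weight, and the exact network-independent horizon above the threshold.

\appendix

\section{Proof of Lemma \ref{lem:fredholm}}\label{app:fredholm}

\begin{proof}
Let $Y$ be $L^2(E)$ or $C(E)$. The differential equations in \eqref{eq:hom} define a semigroup $U(t)$ on $Y\times Y$, whose generator is a bounded perturbation of $\operatorname{diag}(\bL,0)$. For $\mm_0=0$, variation of constants gives, uniformly in $t\le T$,
\[
\mm_t=e^{\epsilon\bL}\mm_{\max\{t-\epsilon,0\}}+\mathcal{O}(\epsilon)\|\psi_0\|_Y,\qquad
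\psi_T=e^{-aT}\psi_0-k\bQ\int_0^Te^{-a(T-t)}\mm_t\,\diff t .
\]
Since $e^{\epsilon\bL}$ is compact, $\bS_T-e^{-aT}\mathbb{I}$ is a norm limit of compact operators. Thus $\bS_T$ is Fredholm of index zero on $Y$.

(i) If $\bS_T$ is injective on $C(E)$, it maps $C(E)$ onto itself. Its range in $L^2(E)$ is then dense and closed. Hence it is surjective, and therefore injective, on $L^2(E)$.

(ii) Solve the differential equations in \eqref{eq:FB} forward from $(\bar{\mathbf{x}}_0,\psi_0)$. The terminal condition becomes
\begin{equation}\label{eq:shoot}
\bS_T\psi_0+\bS_T'\bar{\mathbf{x}}_0+\eta\,\mathbf{d}=0,
\end{equation}
where $\bS'_T$ is bounded on $L^2(E)$ and $\mathbf{d}$ is a fixed function. For regular $T$, this determines $\psi_0$ uniquely. If $\bar{\mathbf{x}}_0$ is in the domain of $\bL$, the initial pair is in the domain of the generator. The forcing is constant in time, so the solution is classical.

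(iii) The semigroup $U$ is analytic on $L^2(E)^2$. A functional that annihilates the range of $U(T)$ annihilates the range of $U(t)$ for $t\ge T$, and hence for all $t>0$. Letting $t\to0$ shows that it is zero, so $U(T)$ has dense range. The map $(\mm,\psi)\mapsto\psi-k_T\bQ\mm$ is surjective. Therefore the ranges of $\bS_T$ and $\bS'_T$ together span a dense subspace.

For singular $T$, there is a nonzero real functional $\mathcal{F}$ with $\mathcal{F}\bS_T=0$. By density, $\mathcal{F}\bS'_T\ne0$. Equation \eqref{eq:shoot} confines $\bar{\mathbf{x}}_0$ to the closed affine hyperplane $\mathcal{F}(\bS'_T\bar{\mathbf{x}}_0+\eta\mathbf{d})=0$, whose complement contains smooth functions.
\end{proof}

\section{Proof of Lemma \ref{lem:weight}}\label{app:weight}

\begin{proof}
First, $\Gamma>|c|/2$. To see this, take $\zeta=\pm e^{i\theta}$ with the sign chosen so that $c\Re\zeta=|c|\cos\theta$. Then
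\[
\Re\sqrt W\ge\frac{|\Im W|}{2\sqrt{k(1+|H|)}}=\frac{k|H||\sin\theta|}{2\sqrt{k(1+|H|)}},
\]
which exceeds $|c|(1-\cos\theta)/2$ for small $\theta\ne0$.

For $z=-y+it$ with $y>0$ and $t\ge0$, put $\xi=|z|^{-2}\in(0,y^{-2}]$ and $C(z)\triangleq c-kH/z$. The two sides of \eqref{eq:weight} are then $2\Gamma+\Re(z-k/z)$ and $|C(z)|$. Define
\[
\Omega\triangleq\big\{z=-y+it:\ 0<y<2\Gamma,\ t\ge0,\ 2\Gamma+\Re(z-k/z)<|C(z)|\big\}.
\]
Suppose that the lemma is false. Then $\Omega$ has a nonempty vertical section for every $y\in(0,2\Gamma)$. Each section is an interval, because the left side of \eqref{eq:weight} is affine in $\xi$ and the right side is concave. Since $\Omega$ is relatively open in the half-strip, it is connected.

On $\Omega$ one has $|C(z)|>2\Gamma-y>0$. Define the continuous functions
\[
\zeta\triangleq\overline{C(z)}/|C(z)|,\qquad W=k(H\zeta-1),\qquad z'\triangleq W/z .
\]
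From $|C(z)|=c\zeta-kH\zeta/z$ one obtains $z+z'=z-k/z+c\zeta-|C(z)|$. The definitions of $\Omega$ and $\Gamma$ give
\begin{equation}\label{eq:sum}
\Re(z+z')<-2\Gamma+c\Re\zeta\le-2\Re\sqrt W .
\end{equation}
If $z-z'=2iu$ with $u\in\R$, then $(z+z')^2/4=W-u^2$. By \eqref{eq:sqrt},
\[
|\Re(z+z')|=2\Re\sqrt{W-u^2}\le2\Re\sqrt W ,
\]
contradicting \eqref{eq:sum}. Hence $\Re(z-z')$ has a constant sign on $\Omega$.

For $y<\Gamma-|c|/2$, inequality \eqref{eq:sum} gives
\[
\Re(z-z')=-2y-\Re(z+z')>-2y+2\Gamma-|c|>0 .
\]
On the line $y=2\Gamma$, one has $2\Gamma+\Re(z-k/z)=2\Gamma k/|z|^2$. This is smaller than $|C(z)|$ for large $t$, since $H\ne0$. Fix such a $t$ with $k(1+|H|)/t<\Gamma$. For $y$ slightly below $2\Gamma$, the point $z=-y+it$ belongs to $\Omega$ and satisfies $|z'|<\Gamma<y$. There $\Re(z-z')<0$, which is a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:transplant}}\label{app:transplant}

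\begin{proof}
Fix $n\ge3$ with $\spr\Lambda_\infty>1/\cos(\pi/n)$. Let $\ell$ be a real number so large that $\rho$ and $\varphi$ are supported in $\{|x|<\ell\}$.

In the exponential model, let $w_\ell$ be a smooth positive $3\ell$-periodic function equal to $e^{2vx}$ on $[-\ell,\ell]$. Equip $(\R/3n\ell\mathbb{Z})\times\T^{p-1}$ with the metric
\[
g=\tfrac\gamma2\,\diff x^2+\varrho^2w_\ell(x)^{2/(p-1)}g_0 ,
\]
where $g_0$ is flat and $\varrho>0$ is chosen to give unit volume. The volume measure is proportional to $w_\ell\,\diff x\,\diff V_{g_0}$. The functions of $x$ form a reducing subspace for $\frac\gamma2\Delta_g$, on which it acts as $\bL_\ell\triangleq w_\ell^{-1}\partial_x(w_\ell\partial_x)$.

In the flat model, let $w_\ell=1$ and $\bL_\ell\triangleq\Delta$ on $(\R/3n\ell\mathbb{Z})^p$. After rescaling, this is the operator $\frac\gamma2\Delta$ on the flat unit torus, with $\gamma=2(3n\ell)^{-2}$.

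In both cases, translation by $3\ell$ in the first coordinate is an isometry $\iota$. For $f$ supported in $\{|x|<\ell\}$, define $f^{[\ell]}\triangleq\sum_{l=0}^{n-1}\omega^lf\circ\iota^{-l}$. The summands have disjoint supports. Hence $|\varphi^{[\ell]}|\le1$ and $\varphi^{[\ell]}\circ\iota=\omega\varphi^{[\ell]}$. For this function and the probability density proportional to $\rho/w$, the operator \eqref{eq:Lambda} is
\[
\Lambda_\ell=\int R(\lambda)\,\diff\varsigma_\ell(\lambda),\qquad\varsigma_\ell\triangleq\big\langle\mathbf{P}_\ell(\cdot)\varphi^{[\ell]},\rho/w\big\rangle_{L^2(w_\ell\diff x)},
\]
where $\mathbf{P}_\ell$ is the spectral resolution of $\bL_\ell$. All norms below are the weighted $L^2$ norms. The total variation of $\varsigma_\ell$ is at most $\sqrt n\,\|\varphi\|\,\|\rho/w\|$, independently of $\ell$. Let $\varsigma_\infty$ be the measure that defines $\Lambda_\infty$.

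Fix $z\notin\R$ and $\epsilon>0$. By essential self-adjointness, there is $f\in C_c^\infty$ with $\|(z-\bL_\infty)f-\varphi\|<\epsilon$. For large $\ell$, locality gives $\|(z-\bL_\ell)f^{[\ell]}-\varphi^{[\ell]}\|<\sqrt n\,\epsilon$. Therefore
\[
\Big|\int\frac{\diff\varsigma_\ell(\lambda)}{z-\lambda}-\int\rho f\,\diff x\Big|\le\frac{\sqrt n\,\epsilon\,\|\rho/w\|}{|\Im z|},
\]
and the same bound holds for $\varsigma_\infty$. Thus the integrals of $(z-\lambda)^{-1}$ against $\varsigma_\ell$ converge to the integral against $\varsigma_\infty$.

These functions span a dense subspace of $C_0((-\infty,0])$. By \eqref{eq:decay}, $R$ is a uniform limit on $(-\infty,0]$ of finite sums of $C_0$ functions multiplied by fixed operators. It follows that $\Lambda_\ell\to\Lambda_\infty$ in norm. Hence $\spr\Lambda_\ell>1/\cos(\pi/n)$ for all large $\ell$, and Lemma \ref{lem:feedback} gives both assertions.
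\end{proof}

\end{document}
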